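# Profile Maximum Likelihood with Cube-Root Loss: Polynomial-Time Algorithms and Property Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Profile maximum likelihood* (PML) is a general method for estimating symmetric properties of discrete distributions. It selects the distribution under which the observed multiset of symbol counts is most probable. For $n$ samples, the best known polynomial-time algorithms approximate this maximum within a factor $\exp(-O(\sqrt n\log n))$. The statistical theory of PML calls for an exponent of about $n^{1/3}$, and whether this is attainable in polynomial time has remained open.

We show that it is. Fitting a Poisson mixture to the counts and drawing each symbol's probability from its posterior gives an $\exp(-O(n^{1/3}))$-approximate PML distribution. A further decomposition improves the factor to $\exp(-o(n^{1/3}))$, still in randomized polynomial time. For samples from $d$ distributions, the exponent is $o(n^{d/(d+2)})$.

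Our first algorithm also has a direct statistical guarantee. If some profile-based estimator of a property fails with probability at most $\delta$, the plug-in estimator fails with probability at most $\delta\exp(O(n^{1/3}))$ at twice the error. The same argument shows that the worst-case redundancy of i.i.d. patterns is $\Theta(n^{1/3})$.

## 1 Introduction

Many quantities of interest in learning, such as entropy, support coverage and distances between distributions, do not depend on the names of the symbols. Each has its own specialized estimator. A basic goal is to replace these by one efficiently computable distribution, from which all such quantities can be read off.

Profile maximum likelihood [18] is a leading candidate. Fix $d\ge1$, and let $\mathcal P_N$ be the set of $d$-tuples of distributions on $N\le\infty$ symbols. We observe $n_a\ge1$ independent draws from the $a$-th distribution, with $n=\sum_a n_a\ge2$. Each symbol receives a count vector in $\mathbb N_0^d$, and the *profile* $\varphi$ is the multiset of nonzero count vectors. Write $\mathbb P(p,\varphi)$ for its probability under $p$, and set
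$$\mathrm{OPT}_N(\varphi)=\sup_{p\in\mathcal P_N}\mathbb P(p,\varphi),\qquad \Delta=n^{d/(d+2)}.$$
We call $p\in\mathcal P_N$ a *$\beta$-approximate PML* if $\mathbb P(p,\varphi)\ge\beta\,\mathrm{OPT}_N(\varphi)$. The classical case is $d=1$, where $\Delta=n^{1/3}$.

We make two contributions.

**Efficient Approximation.** We compute an $e^{-O(\Delta)}$-approximate PML in randomized polynomial time (Theorem 2.5). This matches the worst-case gap of the convex relaxation that we use (Theorem 2.2). We then go below that gap, reaching $e^{-O(\Delta/\log^c n)}$ for a constant $c>0$ (Theorem 3.1).

**Property Estimation.** Plugging in the output of the first algorithm multiplies the failure probability of any profile-based estimator by at most $e^{O(\Delta)}$ (Theorem 2.6). We also determine the order of the worst-case pattern redundancy (Corollary 2.7).

**Related Work.** For $d=1$, Acharya, Das, Orlitsky and Suresh [2] showed that a $\beta$-approximate PML turns failure probability $\delta$ into $\delta e^{3\sqrt n}/\beta$. Han and Shiragur [13] improved the bound for PML to $\delta^{1-c}\exp(O_c(n^{1/3+c}))$ for every $c>0$. This extends its optimality to accuracies $\varepsilon\gg n^{-1/3}$, and Han [10] showed that the exponent $1/3$ cannot be improved.

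The approximation guarantees have lagged behind. Charikar, Shiragur and Sidford [8] obtained $\log(1/\beta)=\tilde O(n^{1-1/(2d+1)})$. For $d=1$, Anari, Charikar, Shiragur and Sidford reached $O(\sqrt n\log n)$ [5], and also $O(k\log n)$ for profiles with $k$ distinct counts [4]. These are the best polynomial-time ratios that we know of. Charikar, Jiang, Shiragur and Sidford [7] gave an efficient plug-in estimator for $\varepsilon\gg n^{-1/3}$. They used a weaker notion of approximation, which competes only with distributions whose probabilities lie in a prescribed set.

Our relaxation is the nonparametric maximum likelihood problem of Kiefer and Wolfowitz [16]. Han and Niles-Weed [12] compare permutation mixtures with i.i.d. mixtures in $\chi^2$ divergence, whereas we need a comparison at every single profile. We obtain it from a weighted form of Brégman's inequality [6]. Bounds of this kind appear in [15], and our proof follows Radhakrishnan's random-order argument [20].

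Our compression step uses local moment matching [11]. Section 3 combines the shifting technique of [14] with deletion of permanent entries under off-diagonal decay. Alimohammadi and Asgari [3] use such a truncation for the fixed matrix of a Mallows model. Here the columns are unknown, so we prove a separate estimate.

## 2 Approximate PML via Posterior Sampling

Throughout, $C$ and all implicit constants depend only on $d$. We write $|\cdot|$ for the coordinate sum of a nonnegative vector or the mass of a measure, and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors are taken coordinatewise. Running times count arithmetic operations, evaluations of $\exp$ and $\log$, and uniform random numbers at unit cost.

For finite $N$, pad the profile with zero vectors to obtain a list $f_1,\dots,f_N$. Define the normalized Poisson likelihood
$$\kappa(f,\lambda)=\prod_{a=1}^d e^{f_a-\lambda_a}(\lambda_a/f_a)^{f_a},\qquad\lambda\in\mathbb R_+^d,$$
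where the $a$-th factor is $e^{-\lambda_a}$ if $f_a=0$. For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)\in(\mathbb R_+^d)^N$, let
$$W(\boldsymbol\lambda)=\frac1{N!}\operatorname{per}\big(\kappa(f_i,\lambda_j)\big)_{i,j\le N},\qquad W^*=\sup_{\boldsymbol\lambda}W(\boldsymbol\lambda).$$
Let $\bar{\boldsymbol\lambda}\in\mathcal P_N$ be obtained by scaling each of the $d$ coordinates to have total one. A coordinate with total zero is replaced by the uniform distribution.

**Lemma 2.1.**

1. If $N>n^2$, then $\mathrm{OPT}_N(\varphi)\le2\,\mathrm{OPT}_{n^2}(\varphi)$.
2. For finite $N$, there is $A_\varphi>0$ such that $W(\boldsymbol\lambda)\le A_\varphi\mathbb P(\bar{\boldsymbol\lambda},\varphi)$, with equality if $\sum_j\lambda_j=\sum_if_i$. Hence $W^*=A_\varphi\mathrm{OPT}_N(\varphi)$, and the maximum is attained at such a $\boldsymbol\lambda$.

From now on we replace $N$ by $\min(N,n^2)$ and absorb the factor $2$ into the constants.

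For a finite measure $G$ and a probability measure $Q$ on $\mathbb R_+^d$, put
$$g_G(f)=\int\kappa(f,\lambda)\,dG(\lambda),\qquad R(Q)=\prod_{i=1}^Ng_Q(f_i),\qquad R^*=\sup_QR(Q).$$
Maximizing $\log R$ is a concave problem. Its distance from PML depends on how the counts occupy cells whose width is on the scale of the Poisson noise.

For $b\in\mathbb N_0^d$, *cell* $b$ is $\prod_a[b_a^2,(b_a+1)^2)$, and its upper corner is $z_b=((b_a+1)^2)_{a\le d}$. Let $N_b$ be the number of $f_i$ in cell $b$, and define
$$D=\sum_{b:N_b\ge1}(1+\log N_b).$$

**Theorem 2.2 (Gap of the Relaxation).** Every profile satisfies
$$R^*\le W^*\le e^{CD}R^*\qquad\text{and}\qquad D\le C\Delta.$$
For infinitely many $n$, there are instances with $\log(W^*/R^*)=\Omega(\Delta)$.

The first inequality holds because $R(Q)$ is an average of values of $W$. For the second, a Brégman-type bound controls the permanent by a product of slightly enlarged row sums. One extra atom at $z_b$ supplies the enlargement for all rows in cell $b$ at once, so we pay per cell rather than per distinct count. Appendix A gives the proofs of both statements above.

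### 2.1 Step 1: Fitting a mixing measure

The extra atoms form the measure
$$H=e^{4d}\sum_{b:N_b\ge1}(1+\log N_b)\,\delta_{z_b},\qquad |H|=e^{4d}D.$$
We use the objective
$$\ell(G)=\sum_{i=1}^N\log\frac{g_G(f_i)}N+N-|G|.$$
Since $\log x\le x-1$,
$$\log R(G/|G|)\ge\ell(G).\tag{1}$$

Let $\Gamma=\{0,\frac1N,\frac2N,\dots,n\}^d$. Let $\mathcal K$ be the polytope of measures $G$ on $\Gamma$ with $|G|=N$ and $\int|\lambda|\,dG\le2n$. Step 1 maximizes $\ell(G+H)$ over $\mathcal K$ to additive error $1$.

**Lemma 2.3.** Step 1 takes polynomial time, and its output satisfies $\ell(G+H)\ge\log W^*-CD$.

### 2.2 Step 2: Compressing the measure

For the statistical guarantee, the fitted measure must range over a small family as the profile varies. We therefore keep only a summary of $G$.

Let $G_c$ be the restriction of $G$ to cell $c$. On that cell, use the coordinates $u_a=(\lambda_a-c_a^2)/(2c_a+1)\in[0,1)$. Define
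$$M_c=\lfloor|G_c|\rfloor,\qquad J_c=\lceil\log_2(1+M_c)\rceil,\qquad m_{c,\alpha}=\Big\lfloor\int u^\alpha\,dG_c\Big\rfloor\quad\text{for }\alpha\in\{0,\dots,J_c\}^d.$$
If $M_c=0$, set $G_c^\circ=0$. Otherwise, use a fixed deterministic linear programming algorithm to find a measure $G_c^\circ$ on the points of $\Gamma$ in cell $c$ such that
$$|G_c^\circ|=M_c,\qquad\Big|\int u^\alpha\,dG_c^\circ-m_{c,\alpha}\Big|\le1\quad\text{for all }\alpha\in\{0,\dots,J_c\}^d.\tag{2}$$
Let $G^\circ=\sum_cG_c^\circ$. Finally, let $Q$ be the normalization of $G^\circ+(1+C_1)H$, where $C_1$ is the constant in (7) below.

**Proposition 2.4.** Step 2 is feasible and takes polynomial time, and $R(Q)\ge e^{-CD}W^*$. For fixed $n_1,\dots,n_d$ and $N$, the set $\mathcal Q$ of all possible outputs $Q$ has at most $e^{C\Delta}$ elements.

### 2.3 Step 3: Sampling from the posterior

It remains to turn $Q$ into $N$ actual probability vectors. Posterior sampling does this with essentially no loss.

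> **Algorithm 1: Approximate PML**
>
> **Input:** count vectors $f_1,\dots,f_N$.
>
> **Step 1:** Find $G\in\mathcal K$ maximizing $\ell(G+H)$ to additive error $1$.
>
> **Step 2:** Compress $G$ to obtain $Q$.
>
> **Step 3:** Independently for each $i$, draw $\hat\lambda_i$ from $\kappa(f_i,\lambda)\,Q(d\lambda)/g_Q(f_i)$. Shuffle these vectors uniformly to obtain $\hat{\boldsymbol\lambda}$.
>
> **Return** the normalization $\hat p$ of $\hat{\boldsymbol\lambda}$.

**Theorem 2.5 (Approximation Ratio).** Algorithm 1 runs in time polynomial in $n$. For every profile and every $t>0$, with probability at least $1-e^{-t}$,
$$\mathbb P(\hat p,\varphi)\ge e^{-CD-t}\,\mathrm{OPT}_N(\varphi).$$

Taking $t=\Delta$ gives an $e^{-O(\Delta)}$-approximate PML with failure probability $e^{-\Delta}$. A profile with $k$ distinct count vectors has $D\le(k+1)(1+2\log n)$. The theorem therefore also recovers the ratio of [4], now for every $d$.

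### 2.4 Statistical Guarantees

**Theorem 2.6 (Competitiveness).** Let $F$ map $\mathcal P_N$ into a metric space. Suppose that an estimator $T(\varphi)$ satisfies
$$\Pr\nolimits_p\big[\operatorname{dist}(T(\varphi),F(p))>\varepsilon\big]\le\delta\qquad\text{for all }p\in\mathcal P_N.$$
Then the output of Algorithm 1 satisfies
$$\Pr\nolimits_p\big[\operatorname{dist}(F(\hat p),F(p))>2\varepsilon\big]\le\delta\,e^{C\Delta}\qquad\text{for all }p\in\mathcal P_N.$$

For example, if $\delta\le e^{-cn\varepsilon^2}$, the plug-in estimator succeeds once $\varepsilon$ exceeds a constant multiple of $n^{-1/(d+2)}$. Compared with the bound for PML in [13], there is no loss in the power of $\delta$ and no factor $n^c$ in the exponent.

The proof dominates the joint law of $(\varphi,\hat p)$ by one in which $\hat p$ is drawn first and then generates the data. Under that law, $T$ is accurate for $\hat p$ by assumption. The same domination yields a bound for universal compression.

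**Corollary 2.7.** We have $\sum_\varphi\mathrm{OPT}_\infty(\varphi)\le e^{C\Delta}$.

For $d=1$, the logarithm of this sum is the worst-case redundancy of patterns of i.i.d. sequences. It is $\Omega(n^{1/3})$ by [19], and the best upper bound that we know of is $n^{1/3}\operatorname{polylog}n$ [1]. Its order is therefore exactly $n^{1/3}$. Appendix B proves the results of Sections 2.1–2.4.

## 3 Going Below the Relaxation Gap

By Theorem 2.2, the relaxation alone cannot certify a loss of $o(\Delta)$. This obstruction can be removed.

**Theorem 3.1.** There is a randomized polynomial-time algorithm whose output $\hat p\in\mathcal P_N$ satisfies, for every profile and every $t>0$, with probability at least $1-e^{-t}$,
$$\mathbb P(\hat p,\varphi)\ge\exp\Big(-\frac{C\Delta}{(\log n)^{1/(12d+8)}}-t\Big)\,\mathrm{OPT}_N(\varphi).$$

**Proof Outline:** We split the cells into boxes. Boxes that are far from the origin and hold few counts are solved by enumeration. The remaining counts occupy $o(\Delta)$ cells, so Algorithm 1 loses only $o(\Delta)$ on them. The main task is to bound the cost of solving the pieces separately.

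### 3.1 Cutting the Permanent

For $S\subseteq[N]$, let
$$V(S)=\sup_{\boldsymbol\lambda}\operatorname{per}\big(\kappa(f_i,\lambda_j)\big)_{i,j\in S},\qquad V(\emptyset)=1.$$
Thus $V([N])=N!\,W^*$.

**Lemma 3.2.** Partition the cells into groups, and let $S_\gamma$ index the $f_i$ in group $\gamma$. Given $\boldsymbol\lambda$, call $(i,j)$ *crossing* if $f_i$ and $\lambda_j$ lie in different groups. Let $Z_b$ be the sum of $\kappa(f_i,\lambda_j)$ over crossing pairs with $f_i$ in cell $b$. Then
$$N!\,W(\boldsymbol\lambda)\le\exp\Big(2e^{2d}\sum_b\sqrt{Z_b}\Big)\prod_\gamma V(S_\gamma).$$

In a dense cell, $Z_b$ can be quadratic in the number of nearby points. The square root keeps the cost linear.

### 3.2 Choosing the Boxes

Set
$$s=\big\lceil(\log n)^{1/(6d+4)}\big\rceil,\qquad r=n^{1/(d+2)}/s,\qquad L=s^6,\qquad K=s^3L^d.$$
Each shift $v\in\{0,\dots,L-1\}^d$ partitions the cell indices into boxes, namely the translates of $v+\{0,\dots,L-1\}^d$ by $L\mathbb Z^d$, intersected with $\mathbb N_0^d$.

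A box is *light* if all its cells have $\|b\|\ge r$ and it holds at most $K$ of the $f_i$. Each light box forms one group. All other cells form group $0$.

**Lemma 3.3.** For some shift, $\prod_\gamma V(S_\gamma)\ge e^{-C\Delta/s}\,V([N])$.

Appendix C proves both lemmas and describes the resulting algorithm.

**Limitations and Future Work.** We do not obtain a constant-factor approximation in polynomial time. Our algorithms are randomized, and we have not optimized their constants or running times. Theorem 2.6 concerns the output of Algorithm 1, and we do not claim the same bound for every approximate PML.

## Appendix A: Proofs for the Relaxation

### A.1 Proof of Lemma 2.1

For the first part, draw a uniformly random map $h$ from the alphabet to $[n^2]$. Applying $h$ to a sample from $p$ gives a sample from the image $h(p)\in\mathcal P_{n^2}$. At most $n$ symbols are observed, so $h$ is injective on them with probability at least $1-\binom n2/n^2\ge\frac12$. In that case the profile is unchanged. Hence $\mathbb E_h\,\mathbb P(h(p),\varphi)\ge\frac12\mathbb P(p,\varphi)$.

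For the second part, write $p_j^{f}=\prod_ap_{j,a}^{f_a}$. By the multinomial formula, $\mathbb P(p,\varphi)$ equals $\operatorname{per}(p_j^{f_i})$ times a positive factor independent of $p$. Let $t_a=\sum_j\lambda_{j,a}$. By homogeneity,
$$W(\boldsymbol\lambda)=A_\varphi\,\mathbb P(\bar{\boldsymbol\lambda},\varphi)\prod_a\frac{e^{-t_a}t_a^{n_a}}{e^{-n_a}n_a^{n_a}}$$
for some $A_\varphi>0$ independent of $\boldsymbol\lambda$. Each factor in the product is at most one, with equality at $t_a=n_a$. The maximum is attained because $\mathcal P_N$ is compact. ∎

### A.2 Three Estimates

**Lemma A.1 (The Kernel).**

1. $\kappa(f,\lambda)\le e^{-\|\sqrt f-\sqrt\lambda\|^2}\le1$.
2. If $f$ lies in cell $b$, then $\kappa(f,z_b)\ge e^{-4d}$.
3. In the coordinates $u$ of cell $c$, we have $\kappa(f,\lambda)=\sum_{\alpha\in\mathbb N_0^d}k_\alpha u^\alpha$, where $|k_\alpha|\le C\,2^{-|\alpha|}e^{-\|\sqrt f-c\|^2/2}$.

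*Proof.* The kernel is a product over coordinates, so we may take $d=1$.

Part 1 follows from $f\log(\lambda/f)\le2\sqrt{f\lambda}-2f$. For part 2, with $z=(b+1)^2$,
$$-\log\kappa(f,z)=f\log(f/z)+z-f\le\frac{(z-f)^2}z\le\frac{(2b+1)^2}{(b+1)^2}\le4.$$

For part 3, let $z=c^2+(2c+1)u$ for a complex $u$ of modulus at most $2$. Then $|z-c^2|\le4c+2$. It follows that $|z|\le(c+2)^2$, and that $|z|\ge(c-5)^2$ when $c\ge5$. Thus $\big|\sqrt{|z|}-c\big|\le5$ for every $c$.

The quantity $|z|-\operatorname{Re}z$ is bounded by an absolute constant. This is clear for $c\le9$. For $c\ge10$, we have $\operatorname{Re}z\ge c^2/2$, and so
$$|z|-\operatorname{Re}z\le\frac{(\operatorname{Im}z)^2}{2\operatorname{Re}z}\le18.$$
Part 1 now gives
$$|\kappa(f,z)|=e^{|z|-\operatorname{Re}z}\,\kappa(f,|z|)\le Ce^{-(\sqrt f-c)^2/2}.$$
Since $\kappa(f,\cdot)$ is entire, Cauchy's estimate on the circle of radius $2$ proves the claim. ∎

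**Lemma A.2 (Counting Cells).** Consider arrays $(M_c)_{c\in\mathbb N_0^d}$ of nonnegative integers with $M_0\le n^2$ and $\sum_c\|c\|^2M_c\le2n$. There are at most $e^{C\Delta}$ such arrays. Each satisfies
$$\sum_c\log^q(1+M_c)\le C\Delta\qquad\text{for }1\le q\le d+1.$$

*Proof.* Let $\rho=n^{1/(d+2)}$ and $y_c=\|c\|^2/\rho^2$. Then $\Delta=\rho^d$ and $\sum_cy_cM_c\le2\Delta$.

The term $c=0$ contributes $O(\log^qn)=O(\Delta)$. If $y_c\ge1$, then $\log^q(1+M_c)\le Cy_cM_c$. If $0<y_c<1$, Young's inequality gives
$$\log^q(1+M_c)\le CM_c^{1/4}\le C\big(y_cM_c+y_c^{-1/3}\big).$$
Since $2/3<d$, we have $\sum_{0<\|c\|<\rho}(\rho/\|c\|)^{2/3}\le C\rho^d$. Summing proves the displayed bound in the lemma.

Every admissible array has $e^{2\Delta-\sum_cy_cM_c}\ge1$. Their number is therefore at most
$$(n^2+1)\,e^{2\Delta}\prod_{c\ne0}(1-e^{-y_c})^{-1}.$$
For all $x>0$, we have $\sum_{c\ne0}e^{-x\|c\|^2}\le Cx^{-d/2}$. So the logarithm of the product is
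$$\sum_{j\ge1}\frac1j\sum_{c\ne0}e^{-jy_c}\le C\rho^d\sum_{j\ge1}j^{-1-d/2}=O(\Delta).\qquad∎$$

**Lemma A.3 (A Brégman-Type Bound).** Let $(x_{ij})$ be an $N\times N$ matrix with entries in $[0,1]$ and row sums $w_i$. For any $\epsilon_1,\dots,\epsilon_N\in(0,1]$,
$$\operatorname{per}(x)\le e^{-N+\sum_i\epsilon_i}\prod_i\big(w_i+1+\log(1/\epsilon_i)\big).$$

*Proof.* Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Process the rows in decreasing order of $U_i$. Row $i$ picks an unused column $j$ with probability proportional to $x_{ij}$, and the process stops if no positive entry is available.

Given $U$, a permutation $\sigma$ of positive weight is produced with probability $\prod_ix_{i\sigma(i)}/Y_i(\sigma)$, where
$$Y_i(\sigma)=\sum_{l:U_l\le U_i}x_{i\sigma(l)}.$$
These probabilities sum to at most one. For fixed $\sigma$, we have $\mathbb E[Y_i(\sigma)\mid U_i=u]\le1+uw_i$. Two applications of Jensen's inequality give
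$$1\ge\sum_\sigma\Big(\prod_ix_{i\sigma(i)}\Big)e^{-\sum_i\mathbb E\log Y_i(\sigma)}\ge\operatorname{per}(x)\exp\Big(-\sum_i\int_0^1\log(1+uw_i)\,du\Big).$$

It remains to bound the integrals. We have
$$1+uw\le u\cdot\max(1,\epsilon/u)\cdot\Big(w+\frac1{\max(u,\epsilon)}\Big).$$
The logarithms of the first two factors integrate to $-1$ and $\epsilon$. By Jensen's inequality, the logarithm of the third integrates to at most $\log(w+1+\log(1/\epsilon))$. ∎

### A.3 Proof of Theorem 2.2

**Lower bound.** If the $\lambda_j$ are i.i.d. from $Q$, every term of the permanent has expectation $R(Q)$. Hence
$$R(Q)=\int W\,dQ^{\otimes N}\le W^*.\tag{3}$$

**Upper bound.** By Lemma A.1(2), every $f_i$ in cell $b$ satisfies
$$g_H(f_i)\ge1+\log N_b\ge1.\tag{4}$$
Given $\boldsymbol\lambda$, let $G_{\boldsymbol\lambda}=\sum_j\delta_{\lambda_j}$. Apply Lemma A.3 to $x_{ij}=\kappa(f_i,\lambda_j)$, with $\epsilon_i=1/N_b$ for $f_i$ in cell $b$.

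Then $\sum_i\epsilon_i$ is the number of occupied cells, which is at most $D$. By (4), the $i$-th factor in the lemma is at most $g_{G_{\boldsymbol\lambda}+H}(f_i)$. Since $N!\ge(N/e)^N$,
$$\log W(\boldsymbol\lambda)\le D+\sum_i\log\frac{g_{G_{\boldsymbol\lambda}+H}(f_i)}N=D+|H|+\ell(G_{\boldsymbol\lambda}+H).\tag{5}$$
With (1), this gives $W^*\le e^{(1+e^{4d})D}R^*$.

**Size of $D$.** A vector $f$ in cell $b$ has $|f|\ge\|b\|^2$. Thus $\sum_b\|b\|^2N_b\le n$, and Lemma A.2 with $q=1$ gives $D\le C\Delta$.

**Tightness.** Choose an integer $h=h(d)$ so large that $\sum_{b\in\mathbb Z^d}e^{-\|hb-y\|^2}\le2$ for all $y\in\mathbb R^d$. Take $N=m^d$ symbols, with $\sqrt{f_i}$ ranging over $\{h,2h,\dots,mh\}^d$. Then $n=\Theta(m^{d+2})$, so $N=\Theta(\Delta)$.

Lemma A.1(1) gives $\sum_ig_Q(f_i)\le2$ for every $Q$. By the AM–GM inequality, $R^*\le(2/N)^N$. Choosing $\lambda_i=f_i$ shows $W^*\ge1/N!$. Therefore $W^*/R^*\ge(e/2)^N/(e\sqrt N)$. ∎

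## Appendix B: Proofs for Algorithm 1

### B.1 Proof of Lemma 2.3

Take a maximizer $\boldsymbol\lambda$ of $W$ with $\sum_j\lambda_j=\sum_if_i$. Round every coordinate up to a multiple of $1/N$, and call the result $\boldsymbol\lambda'$.

Each matrix entry retains at least a fraction $e^{-d/N}$ of its value, so $W(\boldsymbol\lambda')\ge e^{-d}W^*$. Also $\sum_j|\lambda_j'|\le n+d\le2n$, so $G_{\boldsymbol\lambda'}\in\mathcal K$. By (5), the output of Step 1 satisfies
$$\ell(G+H)\ge\log W^*-d-D-|H|-1\ge\log W^*-CD.$$

The polytope $\mathcal K$ has $(nN+1)^d$ coordinates and $\ell_1$ diameter at most $2N$. Its vertices have at most two atoms, so they can be enumerated. The objective is concave. By (4) and $\kappa\le1$, its second partial derivatives are at most $N$ in absolute value.

The Frank–Wolfe method [9, 17] has error $O(N\cdot(2N)^2/j)$ after $j$ iterations under these bounds. So $O(N^3)$ iterations suffice. ∎

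### B.2 Proof of Proposition 2.4

**Feasibility.** Scaling $G_c$ down to mass $M_c$ lowers every moment by less than one. The scaled measure therefore satisfies (2). There are at most $N$ linear programs to solve, each with rational data of polynomial size.

**Accuracy.** For $\alpha\in\{0,\dots,J_c\}^d$, the moments of $G_c$ and $G_c^\circ$ differ by at most $2$. For all other $\alpha$, they differ by at most $1+M_c\le2^{J_c}$. Both statements also hold when $M_c=0$.

The sum of $2^{-|\alpha|}$ over all $\alpha$ is $2^d$. Over $\alpha\notin\{0,\dots,J_c\}^d$, it is at most $d\,2^{d-1-J_c}$. By Lemma A.1(3), for every $f$,
$$|g_{G_c}(f)-g_{G_c^\circ}(f)|\le Ce^{-\|\sqrt f-c\|^2/2}.\tag{6}$$
Summing over $c$ gives a constant $C_1=C_1(d)$ such that
$$|g_G(f)-g_{G^\circ}(f)|\le C_1.\tag{7}$$

Let $G'=G^\circ+(1+C_1)H$. By (4) and (7), $g_{G'}(f_i)\ge g_{G+H}(f_i)$ for every $i$. Moreover, $|G'|\le|G+H|+C_1|H|$. By (1) and Lemma 2.3,
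$$\log R(Q)\ge\ell(G')\ge\ell(G+H)-C_1|H|\ge\log W^*-CD.$$

**Number of outputs.** The measure $Q$ is determined by the arrays $(N_b)$, $(M_c)$ and $(m_{c,\alpha})$. The first satisfies the hypotheses of Lemma A.2. So does the second, because $\sum_c\|c\|^2M_c\le\int|\lambda|\,dG\le2n$. Each therefore has at most $e^{C\Delta}$ possible values.

Given $(M_c)$, each $m_{c,\alpha}$ lies in $\{0,\dots,M_c\}$. The logarithm of the number of choices is at most
$$\sum_c(J_c+1)^d\log(1+M_c)\le C\sum_c\log^{d+1}(1+M_c)=O(\Delta),$$
again by Lemma A.2. ∎

### B.3 Proof of Theorem 2.5

Before the shuffle, the sampled vectors have density $\prod_i\kappa(f_i,\lambda_i)/R(Q)$ with respect to $Q^{\otimes N}$. Averaging over the shuffle, the law of $\hat{\boldsymbol\lambda}$ is
$$\frac{W(\boldsymbol\lambda)}{R(Q)}\,Q^{\otimes N}(d\boldsymbol\lambda).\tag{8}$$
The event $W(\hat{\boldsymbol\lambda})<e^{-t}R(Q)$ therefore has probability at most $e^{-t}$. Outside this event, Lemma 2.1 and Proposition 2.4 give
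$$A_\varphi\mathbb P(\hat p,\varphi)\ge W(\hat{\boldsymbol\lambda})\ge e^{-t-CD}W^*=e^{-t-CD}A_\varphi\mathrm{OPT}_N(\varphi).$$
Step 3 takes polynomial time because $Q$ has polynomially many atoms. ∎

### B.4 Proofs of Theorem 2.6 and Corollary 2.7

We add the subscript $\varphi$ to $W$, $R$ and $Q$ to show their dependence on the profile. Let $\Pi=\sum_{Q\in\mathcal Q}Q^{\otimes N}$. This measure does not depend on $\varphi$, and its mass is at most $e^{C\Delta}$.

By Lemma 2.1, Theorem 2.2 and Proposition 2.4,
$$\mathrm{OPT}_N(\varphi)\,\frac{W_\varphi(\boldsymbol\lambda)}{R_\varphi(Q_\varphi)}\,Q_\varphi^{\otimes N}(d\boldsymbol\lambda)\le e^{C\Delta}\,\mathbb P(\bar{\boldsymbol\lambda},\varphi)\,\Pi(d\boldsymbol\lambda).\tag{9}$$
By Lemma 2.1(1), this remains true, with a larger $C$, when the optimum is taken over the original alphabet. Integrating (9) and summing over $\varphi$ proves Corollary 2.7.

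Now let the data come from $p$. Since $\mathbb P(p,\varphi)\le\mathrm{OPT}_N(\varphi)$, formula (8) shows that the left side of (9) dominates the joint law of $(\varphi,\hat{\boldsymbol\lambda})$. Hence
$$\Pr\nolimits_p\big[\operatorname{dist}(T(\varphi),F(\hat p))>\varepsilon\big]\le e^{C\Delta}\int\Pr\nolimits_{\bar{\boldsymbol\lambda}}\big[\operatorname{dist}(T(\varphi),F(\bar{\boldsymbol\lambda}))>\varepsilon\big]\,\Pi(d\boldsymbol\lambda)\le\delta e^{2C\Delta}.$$
Also, $T(\varphi)$ is within $\varepsilon$ of $F(p)$ except with probability $\delta$. The triangle inequality proves Theorem 2.6. ∎

## Appendix C: Proofs for Going Below the Relaxation Gap

### C.1 Proof of Lemma 3.2

Classify each permutation $\sigma$ by the set $X$ of rows $i$ for which $(i,\sigma(i))$ is crossing, and by the restriction $\sigma|_X$. Given these, all other rows are matched within their own groups. The total weight of the completions is therefore at most $\prod_\gamma V(S_\gamma\setminus X)$.

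Let $X_b$ be the number of rows of $X$ in cell $b$. Given any choice of columns for $S_\gamma\setminus X$, append $X_b$ copies of $z_b$ for each cell $b$ in group $\gamma$. The permanent of a nonnegative matrix is at least the product of the permanents of its diagonal blocks. Lemma A.1(2) thus gives
$$V(S_\gamma)\ge V(S_\gamma\setminus X)\prod_{b\in\gamma}X_b!\,e^{-4dX_b}.$$

For prescribed sizes $(X_b)$, the sum of $\prod_{i\in X}\kappa(f_i,\lambda_{\sigma(i)})$ over $X$ and $\sigma|_X$ is at most $\prod_bZ_b^{X_b}/X_b!$. Consequently,
$$N!\,W(\boldsymbol\lambda)\le\prod_\gamma V(S_\gamma)\prod_b\sum_{k\ge0}\frac{(e^{4d}Z_b)^k}{(k!)^2}.$$
Finally, $\sum_kx^k/(k!)^2\le\big(\sum_kx^{k/2}/k!\big)^2=e^{2\sqrt x}$. ∎

### C.2 Proof of Lemma 3.3

Take a maximizer $\boldsymbol\lambda$ of $W$ with $\sum_j|\lambda_j|=n$, and let $N_c'$ count the $\lambda_j$ in cell $c$. Call a cell *far* if its index has norm at least $r/2$. Then
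$$\sum_{b\text{ far}}N_b\le\frac{4n}{r^2}=4s^2\Delta,\qquad\sum_{c\text{ far}}N_c'\le4s^2\Delta.\tag{10}$$
By Lemma A.1(1), an entry joining cells $b$ and $c$ is at most $e^de^{-\|b-c\|^2/2}$.

Write $Z_b=Z_b'+Z_b''$, where $Z_b''$ collects the crossing pairs with $\|b-c\|>r/2$. Then $Z_b''\le e^dN^2e^{-r^2/8}$. At most $N\le n^2$ cells are occupied, and $r$ grows at least as a fixed power of $n$. Hence $\sum_b\sqrt{Z_b''}\le C$.

Every crossing pair has an endpoint in a light box, whose cells have norm at least $r$. So both cells are far for every pair counted in $Z_b'$. They also lie in different boxes. Under a uniformly random shift, this happens with probability at most $\|b-c\|_1/L$. Therefore $Z_b'=0$ unless $b$ is far, and
$$\mathbb EZ_b'\le\frac{e^dN_b}L\sum_{c\text{ far}}N_c'\,\|b-c\|_1\,e^{-\|b-c\|^2/2}.$$
Jensen's inequality, the Cauchy–Schwarz inequality and (10) give
$$\mathbb E\sum_b\sqrt{Z_b'}\le\Big(\sum_{b\text{ far}}N_b\Big)^{1/2}\Big(\frac CL\sum_{c\text{ far}}N_c'\Big)^{1/2}=O\Big(\frac{s^2\Delta}{\sqrt L}\Big)=O(\Delta/s).$$
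Some shift does at least as well as the average. Applying Lemma 3.2 to that shift proves the claim. ∎

### C.3 Proof of Theorem 3.1

The algorithm performs the following two computations for each of the $L^d$ shifts.

**Light boxes.** In the coordinates $y=\sqrt\lambda$, the closure of a box is a rectangle with integer corners and sides at most $L$. We have
$$\frac{\partial}{\partial y_a}\log\kappa(f,y^2)=\frac{2f_a}{y_a}-2y_a.$$
This derivative is positive below $\sqrt{f_a}$ and negative above it. Projecting a column onto the rectangle therefore does not decrease its entry in any row belonging to the box.

Inside the rectangle, the derivative is at least $-4(y_a-\sqrt{f_a})_+\ge-4L$. Rounding $y$ up to multiples of $L^{-2}$ thus multiplies each entry by at least $e^{-4d/L}$.

For each nonempty light box, we enumerate all choices of $|S_\gamma|$ columns on this grid and keep the largest permanent $\Lambda_\gamma$. This takes
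$$(L^3+1)^{dK}\,K!\,\operatorname{poly}(K)=\exp\big(O(s^{6d+4})\big)=\operatorname{poly}(n)$$
operations. Light boxes hold at most $n/r^2=s^2\Delta$ rows in total, so
$$\prod_{\gamma\ne0}\Lambda_\gamma\ge e^{-4ds^2\Delta/L}\prod_{\gamma\ne0}V(S_\gamma).\tag{11}$$

**The remaining rows.** Boxes containing a cell of norm less than $r$ cover at most $(r+L+1)^d$ cells. Every other box that is not light holds more than $K$ rows with $|f_i|\ge r^2$, so there are at most $s^2\Delta/K$ such boxes. The number of cells occupied by $S_0$ is therefore at most
$$(r+L+1)^d+s^2\Delta L^d/K=O(\Delta/s).$$
Let $D_0$ be the sum of $1+\log N_b$ over these cells. By the Cauchy–Schwarz inequality and Lemma A.2 with $q=2$, we have $D_0=O(\Delta/\sqrt s)$.

Run Steps 1 and 2 on the list $(f_i)_{i\in S_0}$. Their analysis applies to this sublist, since its total count is at most $n$. (If one coordinate vanishes on the whole sublist, an optimal $\boldsymbol\lambda$ also vanishes in that coordinate.) Let $Q_0$ be the output and $R_0$ the corresponding relaxation. By Proposition 2.4,
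$$\Lambda_0:=|S_0|!\,R_0(Q_0)\ge e^{-C\Delta/\sqrt s}\,V(S_0).\tag{12}$$
If $S_0$ is empty, set $\Lambda_0=1$.

**Output.** Choose the shift with the largest value of $\Lambda=\prod_\gamma\Lambda_\gamma$. By Lemma 3.3, (11) and (12),
$$\Lambda\ge e^{-C\Delta/\sqrt s}\,N!\,W^*.$$
For this shift, run Step 3 on $S_0$. By (8), the sampled columns have permanent at least $e^{-t}\Lambda_0$ with probability at least $1-e^{-t}$.

Append the columns selected for the light boxes to obtain $\hat{\boldsymbol\lambda}$, and return its normalization $\hat p$. On the event just described, the product of the block permanents gives $N!\,W(\hat{\boldsymbol\lambda})\ge e^{-t}\Lambda$. By Lemma 2.1,
$$\mathbb P(\hat p,\varphi)\ge e^{-C\Delta/\sqrt s-t}\,\mathrm{OPT}_N(\varphi).$$
Since $\sqrt s\ge(\log n)^{1/(12d+8)}$, the theorem follows. ∎
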